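# Active Learning of Finite Groups in Square-Root-Plus-Diameter Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many actions an agent needs in order to learn an environment with the structure of an unknown finite group. Bartók, Szepesvári and Zilles showed that exhaustive exploration succeeds and that efficient learning is impossible in general. We determine the answer up to logarithmic factors whenever the number of actions is polylogarithmic in the number of states. One deterministic algorithm learns every group environment with $n$ states, $d$ actions and diameter $D$, and stops after $O(d^2(\sqrt n+D)\log^c n)$ steps. It needs no inverse actions, no reset, and no knowledge of $n$ or $D$. The term $\sqrt n$ is necessary even for logarithmic diameter. For $D\ge\sqrt n$, the term $D$ is necessary, up to a factor $d\log^c n$, in every single environment.

## 1 Introduction

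How much of an environment must an agent see before it knows the effect of every action sequence? Without structure it has to try every action in every state. Bartók, Szepesvári and Zilles [6, 7] proposed to study environments whose action sequences form a group, with the aim of learning an environment of $n$ states in $o(n)$ interactions.

Their main theorem on finite groups [6, Theorem 2] has a positive and a negative part. All finite groups can be learned by an agent that explores exhaustively and then stops. But no agent learns them in a number of steps polynomial in $\log n$ and the orders of the actions, because a dihedral group generated by two reflections requires $\Omega(n)$ steps.

The dihedral example has diameter $n/2$. It thus leaves open whether group structure always helps when the states are not too far apart. We show that it does, and that the saving is quadratic.

### 1.1 The approach of learning from crossing paths

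For an environment with $n$ states, $d$ actions and diameter $D$, our agent stops with the correct group after

$$O\big(d^2(\sqrt n+D)\log^c n\big)$$

steps, where $c$ is an absolute constant (Theorem 2). For fixed $d$ the bound is $O((\sqrt n+D)\log^5 n)$. If only convergence to the correct conjecture is required, the same bounds are achieved by one fixed action sequence, chosen before any observation is made (Theorem 1).

For polylogarithmic $d$, which covers all irredundant generating sets, this is optimal up to logarithmic factors (Theorem 3). Moreover, the obstruction found in dihedral groups is present in every group of large diameter (Theorem 4).

An agent learns a relation when its path crosses itself. The birthday paradox suggests that $\sqrt n$ steps should suffice, but the agent cannot jump to random states. Walking to $\sqrt n$ of them costs about $D\sqrt n$ steps. A simple random walk is too slow as well, since it needs about $n$ steps to wind around a square torus. We construct a random word of length about $r$, independent of the group, that spreads over as many states as the ball of radius $r$ contains, up to $r^2$ of them. Nesting such words over all scales gives two paths that are likely to cross, and the relation so found is likely to refute any given wrong hypothesis.

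### 1.2 Related work

The closest work is [6], whose model we use. Its efficient algorithms concern special generating sets of Abelian groups and of semi-direct products of cyclic groups. The algorithm of Rivest and Schapire [21] for permutation automata is polynomial in the diversity, which is at least $n$ when all states have distinct names. We know of no earlier sublinear bound for arbitrary groups of small diameter.

Square-root bounds are known in models that allow arbitrary products. Baby-step giant-step methods determine the structure of an Abelian group [11, 12], and Nayak [19] finds a hidden subgroup of a *known* finite group. For an unknown group, Balister, Illingworth, Scott and Tamitegama [5] reconstruct the labelled multiplication table with $(1+o(1))n$ product queries. They point out that the general problem of identifying only the isomorphism type has received little study. Corollary 1 solves it with $O(\sqrt n\log^c n)$ expected queries. Intersections of simple random walks are studied in [20], and are used in [8] to estimate the size of a graph.

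Our proofs borrow several ideas:

- Products with optional factors come from Erdős and Rényi [15] and Babai and Szemerédi [4]. Dixon [14] analyzes them in the $\ell^2$ norm.
- Averaging translates over a ball is the method of Coulhon and Saloff-Coste [13].
- Our reduction of the number of generators is a variant of random subproducts [1].
- Presentations built from subgroup chains and straight-line programs appear in [4, 2].
- The structure of groups of slow growth is due to Breuillard, Green and Tao [9]. Its use for groups of large diameter follows Breuillard and Tointon [10].
- The square-root lower bounds use the arguments of Simon [23] and Shoup [22].

## 2 Preliminaries

This section fixes the notation and states the published results that we use.

Let $A$ be an alphabet of size $d\ge1$, and $F$ the free group on $A$. A *word* is an element of $A^*$, so words contain no inverses. An *$A$-group* is a group $G$ together with a surjective homomorphism $F\to G$. The elements of the kernel are the *relations* of $G$. Two $A$-groups are identified if they have the same relations, and $G'$ is a *quotient* of $G$ if it satisfies all relations of $G$. We use the same symbol for a word and its value.

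Let $B(r)$ be the set of products of at most $r$ elements of $A\cup A^{-1}$ in $G$, and put

$$V(r)=|B(r)|,\qquad v(r)=\min\{V(r),r^2\}.$$

For finite $G$ we write $n=|G|$. The *diameter* $D$ is the least $r$ with $B(r)=G$, and

$$s(G)=\sqrt n+D.$$

Thus $D$ is the undirected diameter, although the agent can only move forwards.

The lower central series of a group $N$ is $\gamma_1(N)\ge\gamma_2(N)\ge\cdots$. Logarithms are to base 2, and asymptotic bounds assume $n\ge2$. The letters $C,c$ denote absolute constants that may change from one statement to another. Implied constants are absolute unless $d$ is said to be fixed.

**Fact 1** ([9, Theorem 1.6]). *For every $K$ there is a $b_0$ with the following property. Let $X=X^{-1}\ni1$ be a finite subset of a group, with $X^2\subseteq YX$ for some $Y=Y^{-1}\subseteq X^3$ of size at most $K$. Then there are subgroups $H_0\lhd N_0$ such that $H_0\subseteq X^4$, the group $N_0/H_0$ is nilpotent of class at most $b_0$, and $X$ is covered by $b_0$ left cosets of $N_0$.*

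**Fact 2** ([24, Theorem 1.11], for degree 2). *There are $r_0$ and $C$ such that, in any $A$-group, if $r\ge r_0$ and $V(r)\le r^2$, then $V(R)\le C(R/r)^2V(r)$ for all $R\ge r$.*

**Fact 3** ([17]). *The number of $d$-generated groups of order $n$ is at most $n^{O(d\log n)}$.*

**Fact 4** ([3], see also [16]). *Every non-Abelian finite simple group $S$ has a proper subgroup of index $O(|S|^{3/7})$.*

Facts 3 and 4 rest on the classification of finite simple groups. A *straight-line program* over $X$ is a sequence in which each term is 1, a member of $X$, the inverse of an earlier term, or the product of two earlier terms.

**Fact 5** ([4]). *Every element of a group of order $n$ occurs in a straight-line program of length $O(\log^2 n)$ over any given generating set.*

Let $f$ be a finitely supported probability distribution on $G$. We write $\|f\|$ for its $\ell^2$ norm and set

$$(gf)(x)=f(g^{-1}x),\qquad \delta_f(g)=\|gf-f\|/\|f\|.$$

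Then $\delta_f(g^{-1})=\delta_f(g)$ and $\delta_f(gh)\le\delta_f(g)+\delta_f(h)$. Also

$$\sum_{g\in G}\langle gf,f\rangle=1.\tag{1}$$

If $g,g'$ are independent and identically distributed, then

$$\|f\|^2-\|\mathbb E\,gf\|^2=\tfrac12\mathbb E\|gf-g'f\|^2\ \ge\ \Pr[g=1]\cdot\mathbb E\,\delta_f(g)^2\cdot\|f\|^2.\tag{2}$$

In particular, the lazy step $Pf=\frac12f+\frac1{2d}\sum_{a\in A}af$ satisfies

$$\delta_f(a)^2\|f\|^2\le4d\big(\|f\|^2-\|Pf\|^2\big)\qquad(a\in A).\tag{3}$$

## 3 The model of learning group environments

We recall the model of [6]. As in the analysis there, states are identified with group elements.

**Definition 1 (Environment).** *An environment is an $A$-group $G$ whose elements, the states, carry distinct but otherwise arbitrary names. Action $a\in A$ leads from state $g$ to state $ga$.*

**Definition 2 (Learning).** *A learning algorithm is deterministic and receives $A$ and the name of the initial state. In each step it takes one action, observes the name of the new state, and outputs a conjecture. It learns $G$ in the limit if, from some step on, its conjecture is a fixed procedure deciding which words equal 1 in $G$. It learns $G$ finitely if it stops with such a conjecture.*

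As in [6], the cost of learning is the number of steps. Our conjectures will be finite $A$-groups given by multiplication tables, which yield the required decision procedures.

Since names are arbitrary, what matters in an observation is which states coincide.

**Definition 3 (Pattern).** *The pattern of a word $a_1\cdots a_\ell$ in $G$ is the set of pairs $0\le i<j\le\ell$ with $a_{i+1}\cdots a_j=1$ in $G$.*

An agent that executes a word observes its pattern, whatever state it starts from. Hence no reset is needed.

## 4 Learning from a fixed action sequence

In this section we construct a short word whose pattern identifies every environment with $s(G)\le R$. We begin with the groups in which a simple random walk spreads too slowly.

### 4.1 Groups of slow growth

The first lemma is a standard consequence of Fact 1 (compare [9, Section 11]).

**Lemma 1.** *There are absolute constants $b,\rho_0$ such that, if $\rho\ge\rho_0$ and $V(\rho)\le\rho^{30}$, then $G$ has a normal subgroup $N$ of index at most $b$ with $\gamma_{b+1}(N)\subseteq B(\rho)$.*

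*Proof.* For large $\rho$ there are at least $\frac13\log_5\rho$ radii $t=5^i\lceil\sqrt\rho\,\rceil\le\rho/8$ with $i\ge0$. The product of the ratios $V(5t)/V(t)$ over these radii is at most $\rho^{30}$, so one of them is at most $5^{90}$.

For this $t$, let $Y\subseteq B(4t)$ be maximal such that the sets $yB(t)$ are disjoint. Then $|Y|\le5^{90}$ and $B(4t)\subseteq YB(2t)$. Fact 1, applied to $B(2t)$ and $Y\cup Y^{-1}$, gives a subgroup $N_0$ such that $\gamma_{b_0+1}(N_0)\subseteq B(8t)$ and $B(2t)$ meets at most $b_0$ left cosets of $N_0$.

The number of left cosets meeting $B(j)$ increases strictly with $j$ until all are met. For large $\rho$ we have $2t\ge b_0$, so $[G:N_0]\le b_0$. Let $N$ be the normal core of $N_0$, and $b=b_0!$. □

In such groups, long distances can be covered by repeating short words.

**Lemma 2.** *Let $r\ge2$ and $\rho=\lceil\sqrt r\,\rceil$, and suppose that $V(\rho)\le\rho^{30}$. Then every element of $B(r)$ is a product of at most $(2d)^c$ factors, each of which lies in $B(\rho)$ or has the form $w^k$ with $w\in A^*$, $|w|\le2b$ and $|k|\le r$.*

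*Proof.* This is trivial for $\rho<\rho_0$, so let $N$ be given by Lemma 1. Represent each $x\in G/N$ by a word $p_x$ of length less than $b$, with $p_1$ empty. Let $W$ be the list of the words $p_xa\,p_{(xa)^{-1}}$ and $p_xp_{x^{-1}}$, for $x\in G/N$ and $a\in A$. Its size $m$ satisfies $2\le m\le b(d+1)$. Its members lie in $N$ and have length at most $2b$.

Each Schreier generator $p_xa\,p_{xa}^{-1}$ is a quotient of two members of $W$. Hence every element of $B(r)$ is a product of at most $2r$ members of $W^{\pm1}$, followed by some $p_x$. Since $\gamma_{b+1}(N)\subseteq B(\rho)$, the following claim finishes the proof.

*Claim.* In the free group on $W$, every element of length at most $2r$ is congruent modulo $\gamma_{b+1}$ to a product of $m^{O(1)}$ powers $w^k$ with $w\in W$ and $|k|\le r$.

*Proof of Claim.* Let $i\le b$, and let $g\in\gamma_i$ have length at most $\ell$, where $\ell\ge2$. Expand $g$ as a noncommutative power series by $w\mapsto1+X_w$. The absolute values of its coefficients of degree $i$ sum to at most $\binom{\ell+i-1}{i}\le\ell^i$.

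By the Magnus–Witt theorem [18, Chapter 5], taking the part of degree $i$ maps $\gamma_i/\gamma_{i+1}$ isomorphically onto the integer span of the Lie brackets $[X_{w_1},\dots,X_{w_i}]$. It sends $[w_1,\dots,w_i]$ to the corresponding bracket. The span is the direct sum of its components of fixed multidegree. Up to renaming letters, only boundedly many components occur, and each is a lattice with a fixed finite spanning set of brackets. Therefore $g$ is congruent modulo $\gamma_{i+1}$ to a product of at most $m^i$ terms $[w_1,\dots,w_i]^e$ with $|e|=O(\ell^i)$.

Expansion in base $\ell$ writes $|e|$ as a sum of $O(1)$ products $k_1\cdots k_i$ with $0\le k_j\le\ell$. Moreover,

$$[w_1,\dots,w_i]^{k_1\cdots k_i}\equiv[w_1^{k_1},\dots,w_i^{k_i}]\pmod{\gamma_{i+1}}.$$

Thus $g$ is a product of $O(m^i)$ powers with exponents at most $\ell$ in absolute value, times an element of $\gamma_{i+1}$ of length $O(m^i\ell)$.

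Applying this for $i=1,\dots,b$ gives $m^{O(1)}$ powers with exponents at most $m^{O(1)}r$ in absolute value. Split each of them into powers with exponents at most $r$ in absolute value. □ *Claim.*

The lemma follows. □

### 4.2 Spreading out in an unknown group

We now construct the basic random word. For suitable constants put

$$\kappa(r)=C\min\{(2d)^c\log r,\ d\log^c r\}.$$

**Lemma 3.** *For every integer $r\ge2$ there is a random word $z_r$ of length at most $\kappa(r)r$, whose distribution depends only on $A$ and $r$, such that*

$$\Pr[z_r=g]\le1.01/v(r)$$

*for every $A$-group $G$ and every $g\in G$.*

*Proof.* We give one construction for each term of the minimum.

*Claim 1.* There is such a word of length $O((2d)^c\,r\log r)$, with $1.004$ in place of $1.01$.

*Proof of Claim 1.* Let $M\le(2d)^{O(1)}$ be the number of words of length at most $2b$. Define

$$Qf=\frac12f+\frac1{4Mr}\sum_{|w|\le2b}\ \sum_{k=0}^{2r-1}w^kf,\qquad Kf=\frac1{2r}\sum_{t=0}^{2r-1}QP^tf.$$

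The operator $K$ describes left multiplication by an independent random word of length $O(r)$. None of $P,Q,K$ increases the norm. We show that, for $\eta=(2d)^{-c}\le10^{-3}$ with $c$ large enough,

$$\|Kf\|^2>(1-\eta)\|f\|^2\quad\Longrightarrow\quad\|f\|^2\le1.004/v(r).\tag{4}$$

Assume the left side and put $f_t=P^tf$. By convexity,

$$\sum_{t<2r}\Big[\big(\|f\|^2-\|f_t\|^2\big)+\big(\|f_t\|^2-\|Qf_t\|^2\big)\Big]<2r\eta\|f\|^2.$$

All differences here are nonnegative. For each $t\ge r$, the first one is at least

$$\|f\|^2-\|f_r\|^2=\sum_{j<r}\big(\|f_j\|^2-\|Pf_j\|^2\big).$$

It follows that $\|f_r\|^2\ge(1-2\eta)\|f\|^2$. It also follows that, for some $t<r$, the distribution $h=f_t$ satisfies

$$r\big(\|h\|^2-\|Ph\|^2\big)+\big(\|h\|^2-\|Qh\|^2\big)\le2\eta\|f\|^2\le4\eta\|h\|^2.$$

Write $\delta=\delta_h$ and $\rho=\lceil\sqrt r\,\rceil$. By (3), $\delta(a)^2\le16d\eta/r$ for all $a\in A$. Hence $\delta\le8\sqrt{d\eta}$ on $B(\rho)$.

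By (2), for each word $w$ of length at most $2b$, the mean of $\delta(w^j)^2$ over $0\le j<2r$ is at most $16M\eta$. For $0\le k\le r$, average the inequality $\delta(w^k)\le\delta(w^j)+\delta(w^{j+k})$ over $0\le j<r$. This gives $\delta(w^{\pm k})\le16\sqrt{M\eta}$.

Let $S=\{g:\delta(g)\le1/20\}$. For large enough $c$, this set contains $B(\rho)$ and all products of the kind described in Lemma 2. So either $|S|\ge V(\rho)>\rho^{30}\ge r^2$, or $S\supseteq B(r)$. In both cases $|S|\ge v(r)$. Since $\langle gh,h\rangle=(1-\delta(g)^2/2)\|h\|^2$, equation (1) yields

$$1\ge v(r)\big(1-\tfrac1{800}\big)(1-2\eta)\|f\|^2.$$

This proves (4).

Start from the point mass at 1 and apply $K$ a total of $\lceil2\eta^{-1}\ln r\rceil$ times. By (4) and $v(r)\le r^2$, the resulting distribution satisfies $\|f\|^2\le1.004/v(r)$. Concatenate two independent words generated in this way. By Cauchy–Schwarz, their product takes each value with probability at most $\|f\|^2$. □ *Claim 1.*

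*Claim 2.* There is such a word of length $O(d\,r\log^c r)$.

*Proof of Claim 2.* Generate a word $u$ by drawing uniform symbols from $A\cup\{\text{stop}\}$ until the first stop. For every symmetric set $S\subseteq G$,

$$\Pr[u\notin S]<1/3\quad\Longrightarrow\quad A\subseteq S^3.\tag{5}$$

To see this, fix $a\in A$. Let $x$ be the word drawn before the first occurrence of $a$ or stop, and let $y$ be an independent copy of $u$. The distribution of $u$ is the equal mixture of those of $x$ and $xay$. Hence

$$\Pr[x\notin S]+\Pr[xay\notin S]+\Pr[y\notin S]=3\Pr[u\notin S]<1.$$

For some outcome all three elements lie in $S$, and $a=x^{-1}(xay)y^{-1}$. This proves (5).

Take $m=\lceil C\log r\rceil$ independent copies $u_1,\dots,u_m$ of $u$, and let $B_U$ denote balls with respect to them. Put

$$X_0=\{1\},\qquad X_i=X_{i-1}\cup X_{i-1}u_i,\qquad S_i=X_i^{-1}X_i.$$

If $u_i\notin S_{i-1}$, then $|X_i|=2|X_{i-1}|$. By (5), this has conditional probability at least $1/3$ as long as $A\not\subseteq S_{i-1}^3$. Also $\Pr[|u_i|\ge(d+1)m]\le e^{-m}$. For large $C$, the Chernoff bound therefore shows that, with probability at least $1-1/(200r^2)$, both of the following hold:

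- Every $u_i$ has length less than $(d+1)m$.
- Either $|X_m|\ge r^2$ or $A\subseteq B_U(6m)$.

The second property implies $|B_U(6mr)|\ge v(r)$.

Independently take the word of Claim 1 for an alphabet of $m$ letters and radius $6mr$. Obtain $z_r$ by substituting $u_1,\dots,u_m$ for its letters. If the first property fails, let $z_r$ be empty instead. The length is $O(d\,r\log^c r)$. Claim 1, applied in the group $\langle u_1,\dots,u_m\rangle$, gives

$$\Pr[z_r=g]\le\frac{1.004}{v(r)}+\frac1{200r^2}\le\frac{1.01}{v(r)}.$$

□ *Claim 2.*

Using the shorter of the two constructions proves the lemma. □

For finite groups we obtain the following estimates.

**Lemma 4.** *Let $G$ be finite, and let $R\ge\max\{2,s(G)\}$ be an integer.*

1. *For $2\le r\le R$ and $g\in G$, we have $\Pr[z_r=g]\le CR^2/(nr^2)$.*
2. *The concatenation $z$ of two independent copies of $z_{4R}$ satisfies $\Pr[z=g]\ge0.99/n$ for all $g\in G$. In particular, every element is the value of a word of length $O(\kappa(R)R)$.*

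*Proof. ad 1.* We need $v(r)=\Omega(nr^2/R^2)$. If $v(r)=r^2$ or $r<r_0$, this follows from $n\le R^2$. Otherwise it follows from Fact 2, because $V(R)=n$.

*ad 2.* Since $v(4R)=n$, the distribution of $z_{4R}$ is $1.01/n-e$ for a function $e\ge0$ of total mass $0.01$. Its convolution square is $(1.01^2-2\cdot1.01\cdot0.01)/n+e*e\ge0.99/n$. □

### 4.3 Telling two environments apart

The next lemma produces a crossing in one environment that does not occur in the other. Let $\mathcal C_R$ be the set of finite $A$-groups with $s(G)\le R$.

**Lemma 5.** *Let $R=2^J$ with $J\ge1$. There is a random word of length $O(\kappa(R)R\log R)$ such that, for any two distinct $G,G'\in\mathcal C_R$, its patterns in $G$ and $G'$ differ with probability $\Omega(1/\log R)$.*

*Proof.* Let $x_0$ and $y_0$ be empty, and put

$$x_j=x_{j-1}\,p_j\,x_{j-1},\qquad y_j=y_{j-1}\,q_j\,y_{j-1}\qquad(1\le j\le J).$$

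Here $p_j$ and $q_j$ are copies of $z_{2^j}$, and $z$ is as in Lemma 4, all independent. Our word is $x_J\,z\,y_J$. Each $p_j$ and $q_j$ occurs in it $2^{J-j}$ times, which gives the length bound.

By symmetry we may assume that some relation of $G$ fails in $G'$. Let $n$ and $D$ refer to $G$. Let $Z\subseteq G$ be the set of values $\pi\sigma$, where $\pi$ is a prefix of $y_J$ and $\sigma$ is a suffix of $x_J$.

*Claim 1.* $\mathbb E|Z|=\Omega(n/J)$.

*Proof of Claim 1.* Let $\mu_0$ be the point mass at 1. To obtain $\mu_j$, average $\mu_{j-1}$ with its left translate by $y_{j-1}q_j$, and then average the result with its right translate by $p_jx_{j-1}$. By induction, $\mu_j$ is supported on products of a prefix of $y_j$ and a suffix of $x_j$.

Given all earlier choices, each of the two translating elements takes any value with probability at most $\varepsilon_j=CR^2/(n4^j)$, by Lemma 4. For such an element $g$ and a fixed distribution $\mu$, equation (1) gives

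$$\mathbb E\big\|\tfrac12(\mu+g\mu)\big\|^2=\tfrac12\|\mu\|^2+\tfrac12\mathbb E\langle g\mu,\mu\rangle\le\tfrac12\|\mu\|^2+\tfrac12\varepsilon_j.\tag{6}$$

The same holds for right translates. Thus $\mathbb E\|\mu_j\|^2\le\frac14\mathbb E\|\mu_{j-1}\|^2+\varepsilon_j$, and

$$\mathbb E\|\mu_J\|^2\le4^{-J}+\sum_{j=1}^J4^{j-J}\varepsilon_j=R^{-2}+CJ/n=O(J/n).$$

Now use $|Z|\ge\|\mu_J\|^{-2}$ and Jensen's inequality. □ *Claim 1.*

*Claim 2.* For all $g\in G$ and $g'\in G'$,

$$\Pr[z=g\text{ in }G\text{ and }z\ne g'\text{ in }G']\ge0.4/n.$$

*Proof of Claim 2.* Let $\Gamma\le G\times G'$ be the $A$-group generated by the pairs $(a,a)$. By Schreier's lemma, the relations of $G$ are generated by those of length at most $2D+1$. One of these fails in $G'$. So the ball of radius $2D+1$ in $\Gamma$ contains a nontrivial element $k$ of the kernel of $\Gamma\to G$.

Lift each element of $G$ to the ball of radius $D$ in $\Gamma$. These lifts and their products with $k$ are $2n$ distinct elements of length at most $3D+1\le4R$. Hence $v(4R)\ge2n$ in $\Gamma$.

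By Lemma 3 applied to $\Gamma$, the word $z$ has the value $(g,g')$ with probability at most $0.505/n$. By Lemma 4, it has the value $g$ in $G$ with probability at least $0.99/n$. □ *Claim 2.*

Condition on $x_J$ and $y_J$. For each $g\in Z$ fix a prefix $\pi$ and a suffix $\sigma$ with $\pi\sigma=g$ in $G$. By Claim 2, with probability at least $0.4/n$ the equation $z=(\pi\sigma)^{-1}$ holds in $G$ and fails in $G'$. In that event the subword $\sigma z\pi$ is a relation of $G$ but not of $G'$.

These events are disjoint for different $g$. So the patterns differ with probability at least $0.4\,\mathbb E|Z|/n=\Omega(1/J)$. □

There are few enough groups for the randomness to be removed.

**Theorem 1** *There is a learning algorithm, whose actions do not depend on its observations, that learns every finite environment in the limit. Its conjectures are correct after*

$$O\big(d\,\kappa(n)(\sqrt n+D)\log^4n\big)\tag{7}$$

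*steps. This is $O(d^2(\sqrt n+D)\log^c n)$ in general, and $O((\sqrt n+D)\log^5n)$ for fixed $d$.*

*Proof.* A group of order $n\le R^2$ can be made into an $A$-group in at most $n^d$ ways. So Fact 3 gives $\log|\mathcal C_R|=O(d\log^2R)$.

Concatenate $\lceil Cd\log^3R\rceil$ independent copies of the word of Lemma 5. The pattern of a concatenation determines the patterns of its parts. By a union bound over pairs, for large $C$ some outcome has pairwise distinct patterns in all members of $\mathcal C_R$.

Let $w_R$ be the first word with this property in length-lexicographic order. It is computable by exhaustive search, and $|w_R|=O(d\,\kappa(R)R\log^4R)$.

The algorithm executes $w_2,w_4,w_8,\dots$. After $w_R$ it conjectures the member of $\mathcal C_R$ with the observed pattern, if there is one. At all other times it keeps its conjecture, which is initially the trivial group. Once $R\ge s(G)$, the conjecture is always $G$. Summing the lengths up to the first such $R$ gives (7). □

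## 5 Learning finitely

The agent of Theorem 1 does not know when it is right, because a much larger group might produce the same observations. To stop, it has to verify a presentation of its conjecture. We show that this fits into the same budget, even without inverse actions.

**Lemma 6.** *Given a finite $A$-group $G$, one can compute a word whose length is bounded by (7) and which has the following property. Every $A$-group in which the word has the same pattern as in $G$ is a quotient of $G$.*

*Proof.* For the trivial group, take each action once. Otherwise let $\rho=\lceil n^{1/30}\rceil$. If $\rho\ge\rho_0$, take $N$ from Lemma 1 and put $H=\gamma_{b+1}(N)$. If not, $n$ is bounded and we put $N=H=\{1\}$. In both cases $H\lhd G$, $H\subseteq B(\rho)$, the group $N/H$ is nilpotent, and $[G:N]=O(1)$.

Let $\omega(g)$ be a shortest word with value $g$ in $G$. By Lemma 4, $|\omega(g)|=O(\kappa(n)s(G))$.

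*Claim 1.* There is a coset of $H$ on which $|\omega(g)|=O(d\rho^2\log n)$.

*Proof of Claim 1.* Let $f_t$ be the result of applying $P^t$ to the point mass at 1, and let $\eta=1/(16d\rho^2)$. Since $\|f_t\|^2\ge1/n$ for all $t$, there is a $t\le\eta^{-1}\ln n$ such that $f=f_t$ satisfies $\|Pf\|^2\ge(1-\eta)\|f\|^2$. By (3), $\delta_f\le1/2$ on $B(\rho)$, and hence on $H$.

The average $\bar f$ of $hf$ over $h\in H$ is the orthogonal projection of $f$ onto the functions constant on cosets of $H$. Therefore

$$\|\bar f\|^2=\|f\|^2-\|f-\bar f\|^2\ge\tfrac34\|f\|^2.$$

If the support of $f$ contained at most half of every coset, Cauchy–Schwarz would give $\|\bar f\|^2\le\frac12\|f\|^2$. So the support contains a set $S\subseteq Hg$, for some $g$, with $|S|>|H|/2$.

For each $x\in Hg^2$, the subsets $S$ and $xS^{-1}$ of $Hg$ intersect. Thus $x\in S^2$, and $|\omega(x)|\le2t$. □ *Claim 1.*

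*Claim 2.* There is a set $\mathcal T\subseteq G\times G$, consisting of $O(n^{3/7}\log^4n)$ pairs from $H\times H$ and $O(\log^4n+d\log^2n)$ further pairs, with the following property. If a map $\varphi$ from $G$ to a group satisfies $\varphi(x)\varphi(y)=\varphi(xy)$ for all $(x,y)\in\mathcal T$, then $\varphi$ agrees on $A$ with a homomorphism.

*Proof of Claim 2.* Apply Fact 4 to a simple quotient. It shows that every nontrivial subgroup of $H$ has a maximal subgroup that is either normal of prime index or of index $O(n^{3/7})$. So there is a chain

$$1=G_0<G_1<\dots<G_k=G,\qquad k\le\log n,$$

through $H$ and $N$, with each term maximal in the next, in which every step is of one of two kinds:

- (i) It is normal of prime index.
- (ii) It lies below $H$ and has index $O(n^{3/7})$, or it lies above $N$ and has index $O(1)$.

Choose $g_i\in G_i\setminus G_{i-1}$, so that $G_i=\langle g_1,\dots,g_i\rangle$. We extend a presentation of $G_{i-1}$ on $g_1,\dots,g_{i-1}$ to one of $G_i$.

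For a step of kind (i) and index $p$, add equations that express $g_i^p$ and all $g_i^{-1}g_jg_i$, $j<i$, in the earlier generators.

For a step of kind (ii), fix expressions $t_1=1,t_2,\dots$ in $g_1,\dots,g_i$ for right coset representatives of $G_{i-1}$. For every $j$ and every $l\le i$, add the appropriate equation $t_jg_l=u\,t_{j'}$, where $u$ is an expression in the earlier generators.

In the group so presented, the earlier generators generate a subgroup of order at most $|G_{i-1}|$. In both cases the new equations bound its index by $[G_i:G_{i-1}]$. Hence the presented group is $G_i$.

There are $O(n^{3/7}\log^2n)$ equations for the steps below $H$, and $O(\log^2n)$ others. By Fact 5 and repeated squaring, the expressions can be chosen so that both sides of each equation are computed by a straight-line program of length $O(\log^2n)$ inside the respective $G_i$. Take also one such program over $g_1,\dots,g_k$ for each $a\in A$.

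Let $\mathcal T$ contain $(1,1)$, the pair $(x,y)$ for every multiplication $xy$ in these programs, and $(x,x^{-1})$ for every inversion. Suppose $\varphi$ is multiplicative on $\mathcal T$. By induction, running a program on $\varphi(g_1),\dots,\varphi(g_k)$ replaces each of its terms $x$ by $\varphi(x)$. So the $\varphi(g_i)$ satisfy the presentation, and the resulting homomorphism sends each $a\in A$ to $\varphi(a)$. □ *Claim 2.*

Let $e$ be a shortest word whose value lies in the coset of Claim 1, so that this coset is $He$. Consider the following equations between words, where the arguments of $\omega$ are evaluated in $G$. For $(x,y)\in\mathcal T$ take

$$\omega(ye)\,e=e\,\omega(e^{-1}ye^2),\qquad \omega(xe)\,\omega(e^{-1}ye^2)=\omega(xye)\,e,$$

and for $a\in A$ take $\omega(ae)=a\,e$. All of them hold in $G$.

Suppose they hold in an $A$-group $G'$, and let $\varphi(x)$ be the value of $\omega(xe)e^{-1}$ in $G'$. For $(x,y)\in\mathcal T$, the first two equations give

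$$\varphi(x)\varphi(y)=\omega(xe)\,\omega(e^{-1}ye^2)\,e^{-2}=\omega(xye)\,e^{-1}=\varphi(xy).$$

The third gives $\varphi(a)=a$. By Claim 2, $G'$ is a quotient of $G$.

For $x,y\in H$, all arguments of $\omega$ above lie in $He$. The equations for these pairs therefore have total length

$$O\big(d\,n^{3/7+1/15}\log^5n\big)=O(d\sqrt n),$$

since $3/7+1/15=52/105<1/2$. The remaining equations have total length $O((\log^4n+d\log^2n)\kappa(n)s(G))$.

Finally, list all equations as $u_i=u'_i$ for $1\le i\le m$, and form the word

$$u_1\cdots u_m\ \,\omega\big((u_1\cdots u_m)^{-1}\big)\ \,u'_1\cdots u'_m.$$

Its length is bounded by (7). In $G$, its path returns to the start just before $u'_1$, and the state reached after $u'_i$ is the state reached after $u_i$. If the pattern in $G'$ is the same, then $u_1\cdots u_i=u'_1\cdots u'_i$ in $G'$ for every $i$. Hence all the equations hold in $G'$.

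With the absolute constants built into the algorithm, every choice above can be made by exhaustive search. □

This yields our main result.

**Theorem 2** *There is a learning algorithm that learns every finite environment finitely and stops within*

$$O\big(d^2(\sqrt n+D)\log^c n\big)$$

*steps. For fixed $d$ it stops within $O((\sqrt n+D)\log^5n)$ steps.*

*Proof.* For $R=2,4,8,\dots$, execute the word $w_R$ from the proof of Theorem 1. If some $G_0\in\mathcal C_R$ has the observed pattern, execute the word of Lemma 6 for $G_0$. If its pattern is also as in $G_0$, output $G_0$ and stop.

Suppose the algorithm stops. By Lemma 6 the true environment $G$ is a quotient of $G_0$, so $s(G)\le s(G_0)\le R$. Both groups then belong to $\mathcal C_R$ and give $w_R$ the same pattern. Hence $G=G_0$.

The algorithm stops at the latest in the first round with $R\ge s(G)$. Round $R$ takes $O(d\,\kappa(R)R\log^4R)$ steps, so the total is bounded by (7). □

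When arbitrary products can be queried, as in [5], the diameter term disappears.

**Corollary 1.** *Given the list of elements of an unknown group of order $n$ and an oracle for products, a randomized algorithm that never errs determines the isomorphism type with an expected number of $O(\sqrt n\log^c n)$ queries.*

*Proof.* Choose $d=\lceil2\log n\rceil+1$ independent uniform elements as actions. Let $\mu$ be the distribution of their product when each factor is kept with probability $1/2$. The computation (6), with $1/n$ in place of $\varepsilon_j$, gives $\mathbb E\|\mu\|^2-1/n\le2^{-d}\le1/(2n^2)$.

We always have $\|\mu\|^2\ge1/n$, and $\|\mu\|^2-1/n>1/n^2$ if $\mu$ misses an element. So with probability at least $1/2$ the actions generate the group and $D\le d$.

Simulate the algorithm of Theorem 2, at one query per step, for the number of steps allowed in that case. Accept if it stops with a group of order $n$, and start again otherwise. □

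## 6 Negative results

We now show that neither term of $\sqrt n+D$ can be dropped, and that a factor $d$ is needed in general. This holds already for learning in the limit.

**Theorem 3** *Fix a learning algorithm. In each of the following cases there is an environment on which it needs the stated number of steps to converge to a correct conjecture.*

1. *For every $n=2^k$, with $d=k+1$ and $D\le k$: $\Omega(\sqrt n)$ steps.*
2. *For infinitely many $n$, with $d=3$ and $D=O(\log n)$: $\Omega(\sqrt{n/\log n})$ steps.*
3. *For all integers $d\ge1$ and $\Delta\ge\max\{d,3\}$, with $n\le d\Delta$ and $D\le\Delta$: $\Omega(d\Delta)$ steps.*

*Proof. ad 1 and 2.* For the first assertion take $\mathbb F_2^k$. The actions are a basis and an unknown vector $x$.

For the second, let $\ell=3^j$ and $k=2\cdot3^{j-1}$. Since 2 has order $k$ modulo $\ell$, there is a $\zeta\in\mathbb F_{2^k}$ of order $\ell$ such that $1,\zeta,\dots,\zeta^{k-1}$ is a basis over $\mathbb F_2$. Take the affine group $\mathbb F_{2^k}\rtimes\langle\zeta\rangle$. The actions are multiplication by $\zeta$, translation by 1, and translation by an unknown $x$. Here $n=\ell2^k$ and $D\le2k+\ell$.

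In both families, the $2^k$ values of $x$ give distinct environments, because the other actions already generate the group. The translation part of a word is $\alpha+\beta x$, where $\alpha$, the scalar $\beta$, and the linear part do not depend on $x$. So a word is a relation either for all $x$ or for at most one.

Answer the algorithm by repeating a state name only when the repetition occurs for all $x$. After $T$ steps at most $\binom{T+1}{2}$ values of $x$ are inconsistent with the answers. As long as this is at most $2^k-2$, the conjecture is wrong for one of the remaining environments.

*ad 3.* Answer with a new state name for $T=\lfloor(d\Delta-2)/2\rfloor$ steps. Some action is used at most $T/d$ times. Let it add $d$, and let all other actions add 1. The partial sums increase strictly and never exceed $2T\le d\Delta-2$. So the answers are consistent with the cyclic groups of orders $d\Delta-1$ and $d\Delta$. Both have diameter at most $\lfloor(\Delta+1)/2+d/2\rfloor\le\Delta$. □

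For example, let $\log n\le\Delta\le n$, and consider the environments with at most $n$ states, diameter at most $\Delta$, and at most $1+\log n$ actions. By Theorems 2 and 3, the optimal number of steps for this class is $\sqrt n+\Delta$, up to a polylogarithmic factor.

For finite learning, a large diameter is an obstacle in each individual environment. This extends the dihedral argument of [6].

**Theorem 4** *Suppose an algorithm learns every finite environment finitely. Then it takes at least $D/(d\log^c n)$ steps on every environment with $D\ge\sqrt n$ and $n$ larger than an absolute constant.*

*Proof.* Suppose it stops on $G$ after $T$ steps. Let $N$ be given by Lemma 1 with $\rho=\lceil n^{1/30}\rceil$, and let $F_N$ be its preimage in $F$. Then $F_N$ has a Schreier basis $W$ of size $m\le bd$, whose members have length less than $2b$. Let $\Lambda$ be the kernel of

$$\mathbb Z^m=F_N/[F_N,F_N]\ \longrightarrow\ N/[N,N],$$

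and let $D'$ be the diameter of $N/[N,N]$ with respect to $W$.

We first bound $D'$ from below. Choose $W_0\subseteq W$ of size at most $\log n$ that generates $N$. By multilinearity of commutators, every element of $\gamma_i(N)/\gamma_{i+1}(N)$ is a product of at most $|W_0|^{i-1}$ commutators $[x,w_2,\dots,w_i]$. Here $w_j\in W_0$, and $x$ has $W$-length at most $D'$. Since $\gamma_{b+1}(N)\subseteq B(\rho)$, we obtain

$$D\le b+\rho+O\big((D'+1)\log^bn\big).$$

As $D\ge\sqrt n$ and $n$ is large, $D'=\Omega(D/\log^bn)$.

Suppose the vectors of $\Lambda$ with $\ell^1$ norm at most $T$ span $\mathbb R^m$. Choose a basis of $\mathbb R^m$ among them. Rounding coordinates in this basis shows that $D'\le mT/2$, which gives the assertion.

Otherwise there is a surjective homomorphism $\chi:F_N\to\mathbb Z$ that vanishes on all these vectors. A relation of $G$ of length at most $T$ traces a closed path from every vertex of the Cayley graph of $G/N$. So each of its conjugates in $F$ maps to a vector of $\Lambda$ of norm at most $T$, since the contributions of the conjugating path cancel.

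Therefore all these relations lie in the normal core $E$ of $\chi^{-1}((n+1)\mathbb Z)$ in $F$. The group

$$G'=F/\big(E\cap\ker(F\to G)\big)$$

is finite, has order greater than $n$, and has the same relations of length at most $T$ as $G$. With suitable state names the algorithm behaves on $G'$ exactly as on $G$. It then stops with a wrong conjecture, a contradiction. □

Theorems 2 and 4 together give a characterization.

**Corollary 2.** *Let $\alpha\ge1/2$, and let $\mathcal C$ be a class of finite environments with polylogarithmic $d$. The following are equivalent.*

1. *Some algorithm learns all finite environments finitely and takes at most $n^\alpha\operatorname{polylog}n$ steps on $\mathcal C$.*
2. *The environments in $\mathcal C$ have diameter at most $n^\alpha\operatorname{polylog}n$.*

## 7 Conclusions

With polylogarithmically many actions, the worst-case cost of learning a finite group environment is $\sqrt n+D$, up to logarithmic factors. Above the square-root threshold, the choice of generators matters only through the diameter. In particular, for a fixed number of actions, the goal of learning in $o(n)$ interactions set in [6] is met whenever $D=o(n/\log^5n)$.

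Three questions remain. The necessary factor in the number of actions lies between $d$ and $d^2$. We have not optimized the logarithmic factors, and for unbounded $d$ their exponent depends on the constants in Fact 1. Finally, our algorithms use exhaustive search between actions. This is free in the model, but it would be useful to attain the same number of steps with a comparable amount of computation.
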